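# Global Convergence of Gaussian Mixture Kalman Inversion at a Sharp Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Mixture Kalman Inversion (GMKI), introduced by Chen, Huang, Huang, Reich and Stuart, is a derivative-free approximation of the Fisher–Rao gradient flow by mixtures of $K$ Gaussians. For linear inverse problems, its authors showed that the Kullback–Leibler (KL) divergence to the posterior does not increase in continuous time. They left open whether the mixture reaches the posterior.

We prove that it does, in every dimension and from every initialization, with weights, means and full covariances all evolving. The KL divergence is $O(t^{-2K/(2K-1)})$. The GMKI iteration with exact integrals satisfies the same bound in squared Hellinger distance, for every step size in $(0,1)$. For each $K\ge2$ we construct trajectories that attain this rate, so the exponential convergence known for $K=1$ fails once a second component is present. We also show that the continuous time bound is stable under small bounded perturbations of the forward model, which may be discontinuous.

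*Keywords:* Bayesian inverse problems, Kalman methodology, Fisher–Rao gradient flow, Gaussian mixtures, variational inference, Łojasiewicz inequality.

## 1 Introduction

This paper determines the worst-case convergence rate of GMKI on linear inverse problems. Subsections 1.1 and 1.2 describe the setting and the open question. Subsection 1.3 outlines the method, and Subsection 1.4 lists the results. Related work and the plan of the paper follow in Subsections 1.5 and 1.6.

### 1.1 Context

We wish to infer $\theta\in\mathbb R^d$ from data $y=\mathcal G(\theta)+\eta$, with noise $\eta\sim\mathcal N(0,\Sigma_\eta)$ and prior $\mathcal N(r_0,\Sigma_0)$. Put $x=(y,r_0)$, $\mathcal F(\theta)=(\mathcal G(\theta),\theta)$ and $\Sigma_\nu=\operatorname{diag}(\Sigma_\eta,\Sigma_0)$. The posterior is
$$\rho_{\rm post}\propto e^{-\Phi_R},\qquad \Phi_R(\theta)=\tfrac12\big|\Sigma_\nu^{-1/2}(x-\mathcal F(\theta))\big|^2 .$$
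GMKI [1] approximates $\rho_{\rm post}$ by an evolving Gaussian mixture, using only evaluations of $\mathcal G$.

### 1.2 Guiding Motivations

The exponential rates in [1] concern the exact Fisher–Rao flow, its splitting scheme, and a simplified system whose components do not interact. For the interacting dynamics, the available result is [1, Proposition 6]. It says that, for linear $\mathcal G$, the KL divergence is non-increasing and every stationary mixture has the mean and Fisher information matrix of the posterior. The remark following it leaves convergence to the posterior open.

The question matters because the number of modes is rarely known, so several components will often share one mode. A linear problem with $K\ge2$ is the basic instance of this situation. It has three difficulties:

- The objective is not convex in the parameters.
- Its minimizers are highly degenerate.
- Its sublevel sets are not compact, since a component of small weight may be arbitrarily narrow, wide or remote.

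### 1.3 Key Ingredients of the Analysis

The Ornstein–Uhlenbeck semigroup preserves $K$-component mixtures, so it supplies a direction of descent in parameter space. If the energy is $\varepsilon^2$, this direction lowers it at a rate of at least order $\varepsilon^2$. An identifiability estimate bounds the squared length of the direction by $O(\varepsilon^{1/K})$. The squared gradient is therefore at least of order $\varepsilon^{4-1/K}$.

The length bound fails for degenerate components, and we control those through the weight dynamics. For the iteration, we show that the mixtures produced by the exploration step decrease an $\alpha$-divergence to a tempered posterior. One gradient inequality then covers both continuous and discrete time.

### 1.4 Contributions

1. For linear problems, the GMKI flow exists for all time and converges to the posterior from every initialization, with KL error $O(t^{-2K/(2K-1)})$ (Theorem 1).
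2. The iteration converges at the same rate in squared Hellinger distance. In particular, no step size $\Delta t\in(0,1)$ introduces a bias (Theorem 2).
3. The exponent is optimal for both dynamics and every $K\ge2$. In dimension one it is attained on an open set of initializations (Theorem 3).
4. For forward models within uniform distance $\delta$ of an affine map, the bound for the flow persists up to an error $O(\delta^{4K/(4K-1)})$ (Theorem 4).

### 1.5 Literature Review

#### 1.5.1 Variational Inference

For a single Gaussian, the Fisher–Rao flow converges exponentially on strongly log-concave targets; see [2] and the affine invariant estimates of Lai and Chen [3]. Mixture versions of natural gradient and Wasserstein methods appear in [4, 5]. Huix et al. [6] prove a descent lemma and approximation bounds for fixed variances.

Che et al. [7, 8] develop stable successors of GMKI. The convergence theorems of [8] treat a Gaussian target with $K=1$, and mixture targets under an approximation that removes the overlap between components. We know of no earlier global convergence theorem for the interacting natural gradient dynamics with arbitrary $K$.

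The recursion (3) below is an instance of the $\alpha$-divergence updates of Daudel, Douc and Roueff [9], and its monotonicity is due to them. We add the link with GMKI and the convergence rate.

#### 1.5.2 Over-Parameterized Mixtures

Dwivedi et al. [10] analyze the slow convergence of EM for a symmetric two-component location-scale model. Xu, Fazel and Du [11] prove global convergence of gradient EM to a single Gaussian, and Tyurin [12] does so for the reverse Fisher divergence. These two works use objectives different from ours and freeze the weights and covariances. Our Ornstein–Uhlenbeck direction extends the idea in [11] of pairing the gradient with the vector of means. Deriving rates and finite length from a gradient inequality is the method of Łojasiewicz [13].

#### 1.5.3 Identifiability

Ho and Nguyen [14] related the identifiability of over-fitted Gaussian mixtures to a polynomial system. Zhang and Zhang [15] determined the order of that system using Gauss–Hermite quadrature and a sign-change bound, which goes back to Kalai, Moitra and Valiant [16]. See also [17] for estimation rates in these models.

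We use both devices, and we do not claim the exponent in Proposition 6 as new. We include a proof because we need uniformity over vanishing weights and unbounded or degenerate components.

### 1.6 Organization

Section 2 recalls GMKI and Section 3 states the theorems. Section 4 presents the three propositions on which they rest, and Section 5 concludes. The proofs are in the appendices.

## 2 Gaussian Mixture Kalman Inversion

A *state* is a tuple $q=(q_k)_{k=1}^K$ with
$$q_k=w_k\mathcal N_k,\qquad \mathcal N_k=\mathcal N(m_k,C_k),\qquad w_k>0,\quad \textstyle\sum_kw_k=1,\quad C_k\succ0 .$$
Its mixture is $\rho=\sum_kq_k$. We view $q$ as a probability density on $\{1,\dots,K\}\times\mathbb R^d$.

We write $\mathbb E_k$ for expectation under $\mathcal N_k$, and $\mathbb E_qp=\sum_kw_k\mathbb E_kp_k$ for a family of functions $p=(p_k)$. A single function is identified with the constant family. We set $\gamma=\mathcal N(0,I)$ and denote the Hellinger distance by $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_{L^2}$. All integrals in the algorithm are evaluated exactly.

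### 2.1 The Iteration

Let $\Pi$ normalize a positive density on $\{1,\dots,K\}\times\mathbb R^d$ and replace each component by the weighted Gaussian with the same mass, mean and covariance. The exploration step applies $\Pi$ to $q_n\rho_n^{-\Delta t}$. The exploitation step reweights each component and applies a Kalman update, which is exact when $\mathcal G$ is affine. In that case the iteration of [1, Section 4] reads
$$\hat q_{n+1}=\Pi\big(q_n\rho_n^{-\Delta t}\big),\qquad q_{n+1}\propto\hat q_{n+1}\,\rho_{\rm post}^{\Delta t}. \tag{1}$$
It is well defined, since $q_k\rho^{-\Delta t}\le q_k^{1-\Delta t}$.

### 2.2 The Continuous Flow

With $C_k^{\theta x}=\operatorname{Cov}_k[\theta,\mathcal F(\theta)]$, the continuous time limit for general $\mathcal G$ is [1, Proposition 5]
$$\begin{aligned}
\dot m_k&=-C_k\,\mathbb E_k[\nabla\log\rho]+C_k^{\theta x}\Sigma_\nu^{-1}(x-\mathbb E_k\mathcal F),\\
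\dot C_k&=-C_k\,\mathbb E_k[\nabla^2\log\rho]\,C_k-C_k^{\theta x}\Sigma_\nu^{-1}(C_k^{\theta x})^T,\\
\dot w_k&=-w_k\,(\mathbb E_k-\mathbb E_q)[\log\rho+\Phi_R].
\end{aligned}\tag{2}$$
For affine $\mathcal G$, this is also the natural gradient flow of mixture variational inference used in [4, 7, 8]. It is invariant under affine changes of $\theta$ [1, Proposition 8]. So is (1), because $\Pi$ commutes with such changes.

## 3 Convergence Analysis

Throughout, $K\ge2$ and $d\ge1$. We write
$$a_k=|m_k|^2+\|C_k-I\| .$$

### 3.1 Linear Inverse Problems

**Theorem 1 (Continuous time).** *Let $\mathcal G$ be affine and $B>0$. There is $A=A(K,d,B)$ with the following property. For every initial state with $\mathrm{KL}[\rho_0\|\rho_{\rm post}]\le B$, equation (2) has a unique solution on $[0,\infty)$, and*
$$\mathrm{KL}[\rho_t\|\rho_{\rm post}]\le A\,(1+t)^{-\frac{2K}{2K-1}} .$$
*Moreover, the weights converge. In coordinates where $\rho_{\rm post}=\gamma$,*
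$$\sum_kw_{t,k}\min(1,a_{t,k})\le A\,(1+t)^{-\frac1{2K-1}}.$$

Every state has finite KL divergence, so no initialization is excluded. The constant does not depend on the conditioning of the posterior or on the smallest initial weight.

**Theorem 2 (Discrete time).** *Let $\mathcal G$ be affine and $\Delta t\in(0,1)$. There is $A=A(K,d,\Delta t)$ such that, for every initial state, the iteration (1) satisfies*
$$H(\rho_n,\rho_{\rm post})^2\le A\,n^{-\frac{2K}{2K-1}}\qquad\text{for all sufficiently large }n .$$

Both theorems are proved in Appendix D.

### 3.2 Sharpness

**Theorem 3.** *Let $\mathcal G$ be affine. For the flow (2), and for the iteration (1) with any $\Delta t\in(0,1)$, there are an initial state and $c>0$ such that*
$$\|\rho_t-\rho_{\rm post}\|_{L^1}^2\ge c\,(1+t)^{-\frac{2K}{2K-1}}\qquad\text{for all }t\ge0 .$$
*For the iteration, $t$ is the iteration number. If $d=1$, such initial states fill a nonempty open set.*

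Since $\frac14\|\mu-\nu\|_{L^1}^2\le H(\mu,\nu)^2\le\mathrm{KL}[\mu\|\nu]$, this matches both upper bounds. The proof is in Appendix E.

### 3.3 Nonlinear Forward Models

**Theorem 4.** *Let $\mathcal G_0$ be affine, with potential $\Phi_0$ and posterior $\pi_0$ defined as in Subsection 1.1. Let $\mathcal G$ be measurable, with*
$$\sup_\theta\big|\Sigma_\eta^{-1/2}(\mathcal G-\mathcal G_0)(\theta)\big|\le\delta .$$
*Assume $\min\Phi_0\le B$ and $\mathrm{KL}[\rho_0\|\pi_0]\le B$, where $B>0$. There are $\delta_0,A>0$, depending only on $K,d,B$, such that for $\delta\le\delta_0$ the flow (2) for $\mathcal G$ exists globally and*
$$\mathrm{KL}[\rho_t\|\rho_{\rm post}]\le A\Big((1+t)^{-\frac{2K}{2K-1}}+\delta^{\frac{4K}{4K-1}}\Big).$$

Here $\rho_{\rm post}$ is the posterior of the nonlinear problem. No regularity of $\mathcal G$ is required, so the result covers rough numerical errors in a black-box solver. The proof is in Appendix D.

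## 4 Gradient Structure

We write $X\lesssim Y$ for $X\le AY$ with a constant $A$, and $X\asymp Y$ for bounds in both directions. Unless stated otherwise, constants depend only on $K$, $d$, and the parameters $h$ and $B$ below.

### 4.1 A Common Energy

Let $\mathcal G$ be affine. Set $h=0$ for the flow and $h=\Delta t$ for the iteration. Choose coordinates in which $\rho_{\rm post}=\mathcal N(0,(1-h)I)$, so that $\rho_{\rm post}^{1-h}\propto\gamma$.

For $n\ge1$, (1) gives $q_n\rho_n^{-h}\propto\hat q_n(\gamma/\hat\rho_n)^h$. The states $\hat q_n$ therefore follow the recursion
$$q\longmapsto\Pi(q\,u^{-h}),\qquad u=\rho/\gamma . \tag{3}$$
A *reduced trajectory* is a solution of (2) if $h=0$, and an orbit of (3) if $h>0$. In the latter case times are integers, and $\int_s^t$ means the sum over $s,\dots,t-1$.

Define $\psi$ by $\psi(1)=\psi'(1)=0$ and $\psi''(u)=u^{-1-h}$. For a nonnegative density $\rho$ of any mass, put
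$$\mathcal E(\rho)=\int\psi(u)\,d\gamma,\qquad f=\psi'(u).$$
For a probability density $\rho$ these quantities are as follows.

- If $h=0$, then $f=\log u$ and $\mathcal E=\mathrm{KL}[\rho\|\gamma]$.
- If $h>0$, then
$$f=\frac{1-u^{-h}}h,\qquad \mathcal E=\frac{1-Z}{h(1-h)},\qquad Z=\int u^{1-h}d\gamma\in(0,1].$$

In both cases $\mathbb E_qf=(1-h)\mathcal E$. Every state satisfies $\mathcal E<\mathcal E_{\max}:=1/(h(1-h))$, where $\mathcal E_{\max}=\infty$ for $h=0$. Inspecting $\psi$ near $0$, $1$ and $\infty$ gives
$$\begin{gathered}(\sqrt u-1)^2\lesssim\psi(u)\lesssim(u-1)^2,\qquad \psi'(u)\le\log u,\\ \psi'(u)^2\lesssim\psi(u)\quad(u\ge\tfrac12),\qquad u|\psi'(u)|\lesssim1\quad(u\le1).\end{gathered}\tag{4}$$
In particular, $\|\rho-\gamma\|_{L^1}\lesssim\mathcal E^{1/2}$.

A *test* is a family $p=(p_k)$ of polynomials of degree at most two with $\mathbb E_qp=0$. We measure the squared gradient by
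$$D(q)=\sup\Big\{\mathbb E_q[fp]-\mathbb E_q[p^2]:\ p\text{ a test},\ \max_k\mathbb E_kp_k^2\le1\Big\}\ge0 .$$
Let $X,Y>0$. Multiplying a test $p$ by $X/(2Y)$ shows that
$$\mathbb E_q[fp]\ge X,\quad \mathbb E_qp^2\le Y,\quad \max_k(\mathbb E_kp_k^2)^{1/2}\le\frac{2Y}X\quad\Longrightarrow\quad D(q)\ge\frac{X^2}{4Y}. \tag{5}$$

**Proposition 5 (Descent).** *Let $0<B<\mathcal E_{\max}$. A reduced trajectory with $\mathcal E_0\le B$ exists for all time. For $s\le t$ it satisfies*
$$\int_s^tD(q_r)\,dr\lesssim\mathcal E_s-\mathcal E_t,\qquad H(q_s,q_t)^2\lesssim(t-s)(\mathcal E_s-\mathcal E_t). \tag{6}$$

The proof is in Appendix A.

### 4.2 The Gradient Inequality

For a set $\mathcal S$ of components, write $\rho_{\mathcal S}=\sum_{k\in\mathcal S}q_k$, $u_{\mathcal S}=\rho_{\mathcal S}/\gamma$ and $W_{\mathcal S}=\sum_{k\in\mathcal S}w_k$. Let $\mathcal L=\Delta-\theta\cdot\nabla$ be the Ornstein–Uhlenbeck generator, and define
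$$p^{\mathcal S}_k=-\mathbf 1_{\{k\in\mathcal S\}}\frac{\mathcal L(\mathcal N_k/\gamma)}{\mathcal N_k/\gamma}.$$
Each $p_k^{\mathcal S}$ is a polynomial of degree at most two with $\mathbb E_kp_k^{\mathcal S}=0$. Its coefficients are smooth in $(m_k,C_k)$ and vanish at $(0,I)$. Hence
$$\mathbb E_q[fp^{\mathcal S}]=-\int f\,\mathcal Lu_{\mathcal S}\,d\gamma,\qquad \mathbb E_k(p^{\mathcal S}_k)^2\lesssim\min(1,a_k), \tag{7}$$
where the inequality is uniform for $(m_k,C_k)$ in a compact subset of $\mathbb R^d\times\{C\succ0\}$.

**Remark.** If $\mathcal S$ contains all components, the integral in (7) equals $\int\psi''(u)|\nabla u|^2d\gamma$. At a stationary state of (2) or (3), $\mathbb E_q[fp]=0$ for every test (see Appendix A). This already forces $\rho=\gamma$. The next two propositions make the observation quantitative.

**Proposition 6 (Identifiability).** *With a constant depending only on $K$ and $d$, every state satisfies*
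$$\sum_kw_k\min(1,a_k)^K\lesssim\|\rho-\gamma\|_{L^1}.$$

**Proposition 7 (Gradient inequality).** *Let $h\in[0,1)$ and $0<B<\mathcal E_{\max}$. Every state with $\mathcal E(\rho)\le B$ satisfies*
$$D(q)\gtrsim\mathcal E(\rho)^{2-\frac1{2K}} .$$

The proofs are in Appendices B and C.

## 5 Conclusion

On linear inverse problems, GMKI recovers the posterior for every number of components, every initialization and every step size in $(0,1)$. Redundant components affect only the speed: the worst-case error has exact order $t^{-2K/(2K-1)}$.

Three questions remain. Our constants come from compactness arguments, so their growth in $K$ and $d$ is not quantified. We do not analyze the Monte Carlo and one-point quadrature rules used in the implementation in [1]. Finally, convergence for general multimodal posteriors is outside the scope of our results.

## Appendix A. Descent Properties

We repeatedly use the Donsker–Varadhan inequality
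$$\mathbb E_\mu g\le\mathrm{KL}[\mu\|\nu]+\log\mathbb E_\nu e^g. \tag{A.1}$$
Taking $g=|\theta|^2/4$ gives $\mathbb E_\mu|\theta|^2\lesssim1+\mathrm{KL}[\mu\|\gamma]$.

### A.1 The Flow as a Projection

Subsections A.1 and A.2 treat the setting of Theorem 4, with $\delta\le1$, $h=0$ and coordinates in which $\pi_0=\gamma$. The affine case is $\delta=0$, and there $\min\Phi_0$ plays no role. Write
$$\Sigma_\nu^{-1/2}(x-\mathcal F(\theta))=x_0-U\theta-e(\theta),$$
where $U^TU=I$, $U^Tx_0=0$, $|x_0|^2=2\min\Phi_0$ and $|e|\le\delta$.

Under $\mathcal N_k$, put $z=C_k^{-1/2}(\theta-m_k)$. Then
$$C_k^{-1/2}C_k^{\theta x}\Sigma_\nu^{-1/2}=C_k^{1/2}U^T+\mathbb E_k[ze^T],\qquad\|\mathbb E_k[ze^T]\|\le\delta .$$
Also $|\Phi_R-\Phi_0|\lesssim\delta(1+|\theta|)$. Gaussian integration by parts now turns (2) into
$$\begin{aligned}
C_k^{-1/2}\dot m_k&=-\mathbb E_k[zf]+O(\delta_k),\\
C_k^{-1/2}\dot C_kC_k^{-1/2}&=-\mathbb E_k[(zz^T-I)f]+O(\delta_k),\\
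\dot w_k/w_k&=-(\mathbb E_kf-\mathcal E)+O(\delta_k),
\end{aligned}$$
with $\delta_k^2=\delta^2(1+\mathbb E_k|\theta|^2+\mathbb E_q|\theta|^2)$.

The left sides are the coefficients of $z$, $\frac12(zz^T-I)$ and $1$ in $\partial_t\log q_k$. Let $P_k$ be the orthogonal projection in $L^2(\mathcal N_k)$ onto polynomials of degree at most two, and let $Pf=(P_kf)$. We obtain
$$\partial_t\log q_k=-(P_kf-\mathcal E)+b_k,\qquad b\text{ a test},\quad\mathbb E_kb_k^2\lesssim\delta_k^2 . \tag{A.2}$$
In particular, $\mathbb E_qb^2\lesssim\delta^2(1+\mathcal E)$.

Put $V=\mathbb E_q(Pf-\mathcal E)^2$. Cauchy–Schwarz gives $V\ge4D$, and
$$\dot{\mathcal E}=-V+\mathbb E_q[(Pf-\mathcal E)b]\le-\tfrac12V+A\delta^2(1+\mathcal E). \tag{A.3}$$

For $\delta=0$ we have $\dot{\mathcal E}=-V$ and $\|\partial_t\sqrt q\|_{L^2}^2=V/4$. These imply (6) for the flow on its interval of existence.

### A.2 Global Existence

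Differentiation under the Gaussian integrals shows that the vector field in (2) is smooth. There is thus a unique maximal solution, defined on some interval $[0,T)$. Suppose $T<\infty$. In this subsection constants may depend on the trajectory.

By (A.2), (A.3) and Grönwall's inequality, $\mathcal E$ is bounded and $\int_0^T\|\partial_t\sqrt q\|_{L^2}^2dt<\infty$. So $\sqrt{q_t}$ converges in $L^2$ as $t\uparrow T$, and the weights converge.

Let $\mathcal S$ be the set of components with positive limiting weight. For $k\in\mathcal S$, the density $\mathcal N_k$ converges in $L^1$, so its parameters have a nondegenerate limit. The complement $\mathcal R$ is nonempty, since otherwise the solution would extend past $T$. Therefore $W:=W_{\mathcal R}\to0$. We derive a contradiction by bounding $L=\log(1/W)$.

Let $\tilde{\mathbb E}$ be expectation under $(q_k/W)_{k\in\mathcal R}$, and set
$$J=\frac{\mathcal E(\rho)-\mathcal E(\rho_{\mathcal S})}W,\qquad g=\log\frac\rho{\rho_{\mathcal S}},\qquad\beta_k=\mathcal E+b_k .$$
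We have $0\le\rho_{\mathcal S}\,g\le\min(\rho_{\mathcal R},\sqrt{\rho_{\mathcal R}\rho_{\mathcal S}})$ and $J=\tilde{\mathbb E}f-1+W^{-1}\int\rho_{\mathcal S}\,g$. Hence
$$J\le\tilde{\mathbb E}f\le J+1 . \tag{A.4}$$
Since $\mathrm{KL}[\rho_{\mathcal R}/W\|\gamma]\le\tilde{\mathbb E}f+L$, (A.1) and (A.2) give
$$\tilde{\mathbb E}\beta^2\lesssim1+J_++L,\qquad\dot L=\tilde{\mathbb E}f-\tilde{\mathbb E}\beta\lesssim1+J_++L .$$
Differentiating $J$ gives
$$\dot J=\tilde{\mathbb E}\big[(Pf-J)(\beta-Pf)\big]+\frac1W\int g\,\partial_t\rho_{\mathcal S}. \tag{A.5}$$

The first term of (A.5) equals
$$\widetilde{\operatorname{Cov}}(Pf,\beta)-\widetilde{\operatorname{Var}}(Pf)+(\tilde{\mathbb E}f-J)(\tilde{\mathbb E}\beta-\tilde{\mathbb E}f).$$
When $J\ge0$, (A.4) bounds it by $\frac14\tilde{\mathbb E}\beta^2+|\tilde{\mathbb E}\beta|$.

For the second term, let $k\in\mathcal S$ and write $f=\log(q_k/\gamma)+\log(\rho/q_k)$. The first summand is a quadratic with bounded coefficients. The second is nonnegative, and $\mathbb E_k[\rho/q_k]=1/w_k$ is bounded. Thus $\mathbb E_kf^2$ is bounded, and (A.2) yields $|\partial_t\rho_{\mathcal S}|\lesssim(1+|\theta|^2)\rho_{\mathcal S}$.

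Split the integral in (A.5) at $|\theta|^2=A(1+L)$. Use $\rho_{\mathcal S}g\le\rho_{\mathcal R}$ inside, and $\rho_{\mathcal S}g\le\sqrt{\rho_{\mathcal R}\rho_{\mathcal S}}$ with Cauchy–Schwarz outside. The second term is then
$$\lesssim1+L+W^{-1/2}\Big(\int_{|\theta|^2>A(1+L)}(1+|\theta|^2)^2\rho_{\mathcal S}\Big)^{1/2}\lesssim1+L$$
for a large fixed $A$, because $\rho_{\mathcal S}$ has uniformly Gaussian tails.

Consequently $\frac d{dt}(J_++L)\lesssim1+J_++L$ almost everywhere. So $L$ is bounded on $[0,T)$, which is the desired contradiction.

### A.3 The Iteration

Let $\tilde q=qu^{-h}/Z$ and $q'=\Pi\tilde q$. Families of polynomials of degree at most two have the same expectation under $\tilde q$ and $q'$. One such family is $\log(q'/q)$.

Following [9], concavity gives
$$(\rho'/\rho)^{1-h}\ge\sum_k(q_k/\rho)(q_k'/q_k)^{1-h}.$$
Integrate against $\rho u^{-h}$ and apply Jensen's inequality:
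$$Z'\ge Z\,\mathbb E_{\tilde q}(q'/q)^{1-h}\ge Z\exp\big((1-h)\mathrm{KL}[q'\|q]\big).$$
So $Z\ge1-h(1-h)B>0$ along the orbit, and
$$\mathcal E(\rho)-\mathcal E(\rho')\ge\frac Zh\mathrm{KL}[q'\|q]\gtrsim H(q,q')^2 .$$
The triangle inequality and Cauchy–Schwarz give the second part of (6).

Now let $p$ be a test with $\max_k\mathbb E_kp_k^2\le1$ and $\mathbb E_q[fp]\ge0$. Then
$$\mathbb E_{q'}p=Z^{-1}\mathbb E_q[(1-hf)p]\le-h\,\mathbb E_q[fp].$$
Equivalence of norms on quadratics gives $|p_k|\lesssim(\mathbb E_kp_k^2)^{1/2}(1+|z|^2)$. By Taylor's formula, there are $A,\lambda_0>0$ depending only on $d$ such that
$$\log\mathbb E_qe^{-\lambda p}\le A\lambda^2\mathbb E_qp^2\qquad(0\le\lambda\le\lambda_0).$$
With $\lambda=\min(\lambda_0,h/A)$, (A.1) gives
$$\mathrm{KL}[q'\|q]\ge\lambda h\big(\mathbb E_q[fp]-\mathbb E_qp^2\big).$$
Taking the supremum over $p$ proves the first part of (6), and completes the proof of Proposition 5. ∎

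## Appendix B. Identifiability

### B.1 Sums of Gaussian Exponentials

The first lemma adapts the classical elimination argument for exponential polynomials. It requires no separation between the exponents.

**Lemma B.1.** *Let $v=\sum_{k=1}^nc_ke^{Q_k}$, where $c_k\in\mathbb R$ and $Q_k(z)=b_k\cdot z+\frac12z^TA_kz$ has real coefficients with $|b_k|,\|A_k\|\le r$, for some $r>0$. Put $|v|_*=\max_{|\alpha|<2^n}|\partial^\alpha v(0)|$. Then, with constants depending only on $n,d,r,\alpha$,*
$$|\partial^\alpha v(z)|\lesssim|v|_*\,e^{r|z|^2}\quad(z\in\mathbb C^d),\qquad|v|_*\lesssim\int_{\{\theta\in\mathbb R^d:\,|\theta|\le1\}}|v| .$$
*Every sequence of such sums with $|v|_*=1$ has a subsequence converging locally uniformly on $\mathbb C^d$ to a nonzero entire function.*

*Proof.* Restrict all functions to a ray $z=te$, with $t\ge0$ and $e$ a complex unit vector. The operator $\partial_t-Q_j'$ maps $Pe^{Q_k}$ to $(P'+(Q_k'-Q_j')P)e^{Q_k}$. It raises the degree of a polynomial $P$ by at most one, and it differentiates $P$ when $j=k$. Therefore
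$$T=(\partial_t-Q_n')^{2^{n-1}}\cdots(\partial_t-Q_2')^2(\partial_t-Q_1') \tag{B.1}$$
annihilates every $e^{Q_k}$. Indeed, the prefactor has degree at most $2^{k-1}-1$ when the $k$-th block is reached.

Let $v_0=v$, and let $v_i$ be the result of applying the first $i$ factors of $T$. Then $v_{2^n-1}=0$ and $v_{i-1}'=Q_{k(i)}'v_{i-1}+v_i$, where $k(i)$ is the index of the $i$-th factor. Moreover, $|v_i(0)|\lesssim|v|_*$ and $|Q_k'|\le r(1+t)$. Grönwall's inequality gives
$$|v(z)|\lesssim|v|_*\exp\big((1+r)|z|+r|z|^2/2\big).$$
Cauchy's estimates give the derivative bounds, and Montel's theorem gives the compactness statement.

If the bound on $|v|_*$ failed, compactness would produce a nonzero entire function vanishing on the real unit ball. This is impossible. ∎

### B.2 Bounded Parameters in Dimension One

We use the following result of Kalai, Moitra and Valiant [16]: *a nonzero linear combination of $n$ univariate Gaussian densities with distinct variances has at most $2(n-1)$ real zeros.*

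**Lemma B.2.** *Let*
$$G(z)=\sum_{k=1}^Kw_ke^{m_kz+s_kz^2/2}-c,$$
*where $w_k\ge0$, $c\in\mathbb R$, $s_k>-1$ and $a_k=m_k^2+|s_k|\le R$. Put $[G]=\max_{0\le j\le2K}|G^{(j)}(0)|$. Then $\sum_kw_ka_k^K\lesssim[G]$, with a constant depending only on $K$ and $R$.*

*Proof.* **Step 1: $|G|_*\lesssim[G]$.** The function $e^{z^2/2}G(z)$ is the Laplace transform of
$$\nu=\sum_kw_k\mathcal N(m_k,1+s_k)-c\gamma.$$
By continuity, we may assume that the $K+1$ variances are distinct.

Suppose that $|G|_*=1$ and $[G]\to0$ along a sequence. By Lemma B.1, after passing to a subsequence, the moments of $\nu$ converge to limits $\mu_j$ that are not all zero. The first nonzero one has index $j_0>2K$.

By the zero bound, there is a polynomial $P$ of degree at most $2K$, with coefficient vector of norm one, such that $P\nu\ge0$. We may assume $P\to P_\infty\ne0$. Let $l$ be the degree of $P_\infty$.

The positive measures $P\nu$ have mass tending to zero, and each of their moments is bounded. By Cauchy–Schwarz, all their moments tend to zero. But $\int\theta^{j_0-l}P\,d\nu$ tends to $\mu_{j_0}$ times the leading coefficient of $P_\infty$. This is a contradiction.

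**Step 2: if $\max_ka_k=a_1=\frac12$, then $w_1\lesssim[G]$.** Otherwise, take a sequence with $[G]/w_1\to0$ along which all $(m_k,s_k)$ converge. Let $\mathcal O$ be the set of indices whose limit is not $(0,0)$. It contains $1$. Rescale $G$ so that $\sum_{k\in\mathcal O}w_k=1$, and assume that these weights converge. By Step 1 and Lemma B.1, $G\to0$ locally uniformly on $\mathbb C$.

Form the operator (B.1) for the constant term and the terms outside $\mathcal O$. Its coefficients converge to those of a power of $\partial_z$. Applying it to $G$ and passing to the limit shows that
$$\sum_{k\in\mathcal O}w_k^\infty\exp\big(m_k^\infty z+s_k^\infty z^2/2\big)$$
is a polynomial.

If some term of positive weight has $s_k^\infty\ge0$, this sum grows at least exponentially on a real half-line. Otherwise it is positive and tends to zero at $\pm\infty$. Neither is possible for a polynomial.

**Step 3: induction over scales.** Order the terms so that $a_1\ge\dots\ge a_K$, and suppose $a_l>0$. Delete the terms with $k<l$, and replace $z$ by $z/\sqrt{2a_l}$. Step 2 applies to the result. The $j$-th derivative of $e^{m_kz+s_kz^2/2}$ at zero is $O(a_k^{j/2})$, so
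$$w_l\lesssim\max_{j\le2K}a_l^{-j/2}\Big([G]+\sum_{k<l}w_ka_k^{j/2}\Big)\lesssim a_l^{-K}\Big([G]+\sum_{k<l}w_ka_k^K\Big).$$
The last inequality uses $a_l\le R$ and $a_k\ge a_l$ for $k<l$. Induction on $l$ finishes the proof. ∎

### B.3 Proof of Proposition 6

Projection onto a line does not increase $L^1$ distance. Moreover,
$$a_k\lesssim\max_e\big((e\cdot m_k)^2+|e^TC_ke-1|\big),$$
where $e$ ranges over the vectors $e_i$ and $(e_i+e_j)/\sqrt2$ with $i\ne j$. It is therefore enough to treat $d=1$.

Suppose that the ratio of the right side to the left side tends to zero along a sequence of states. After passing to a subsequence, each $a_k$ is either bounded or tends to infinity. Form $G$ and $\nu$ as in Lemma B.2 from the bounded components, with $s_k=C_k-1$ and $c=1$.

The other components have total weight $-G(0)$. By Lemma B.2, the left side is therefore $\lesssim|G|_*$. Hence $\|\rho-\gamma\|_{L^1}=o(|G|_*)$. By Lemma B.1, we may assume $G/|G|_*\to G_\infty\ne0$.

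Let $\chi$ have a smooth, compactly supported Fourier transform. Since $\chi$ vanishes at infinity, $\mathbb E_k\chi\to0$ whenever $a_k\to\infty$. It follows that $\int\chi\,d\nu=o(|G|_*)$. Parseval's identity then gives
$$\int\hat\chi(\xi)\,G_\infty(i\xi)\,e^{-\xi^2/2}\,d\xi=0$$
for all such $\chi$. So $G_\infty=0$, a contradiction. ∎

## Appendix C. Proof of Proposition 7

Suppose that a sequence of states has $0<\mathcal E\le B$ and $D=o(\mathcal E^{2-1/(2K)})$. We omit the sequence index, pass to subsequences freely, and let constants depend on the sequence.

We may assume that $\mathcal E$ and the weights converge, and that each component is of one of two types:

- *regular*: $(m_k,C_k)$ converges, and the limit of $C_k$ is positive definite;
- *degenerate*: $|m_k|+\|C_k\|+\|C_k^{-1}\|\to\infty$.

For a degenerate component,
$$\int\sqrt{\mathcal N_k\gamma}=\frac{\det(C_k)^{1/4}}{\det((I+C_k)/2)^{1/2}}\,e^{-\frac14m_k^T(I+C_k)^{-1}m_k}\longrightarrow0 .$$
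The set $\Gamma_k=\{\mathcal N_k>\gamma\}$ therefore satisfies
$$\mathcal N_k(\Gamma_k)\to1,\qquad\gamma(\Gamma_k)\to0 . \tag{C.1}$$

Besides $p^{\mathcal S}$, we use the weight test $p_k=\mathbf 1_{\{k\in\mathcal R\}}-W_{\mathcal R}$ for a set $\mathcal R$ of components. It satisfies
$$\mathbb E_q[fp]=\int f\rho_{\mathcal R}-(1-h)W_{\mathcal R}\mathcal E,\qquad\mathbb E_qp^2\le W_{\mathcal R},\qquad|p_k|\le1. \tag{C.2}$$
Convexity of $\psi$ gives
$$\mathcal E(\rho)\le\mathcal E(\rho-\rho_{\mathcal R})+\int f\rho_{\mathcal R}. \tag{C.3}$$

### C.1 The Case $\lim\mathcal E>0$

Since $D\to0$, we have $\mathbb E_q[fp]\to0$ for every sequence of tests with $\max_k\mathbb E_kp_k^2$ bounded. To see this, insert $\pm\lambda p$ in the definition of $D$, pass to the limit, and then let $\lambda\downarrow0$.

Let $\mathcal S$ consist of the regular components with positive limiting weight, and let $\mathcal R$ be its complement. We first show that $W_{\mathcal R}\to0$.

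- If $h=0$, then (A.1) gives $\rho(\Gamma_k)\log(1/\gamma(\Gamma_k))\le B+\log2$. By (C.1), the weights of degenerate components tend to zero.
- If $h>0$, the first quantity in (C.2) equals $(W_{\mathcal R}Z-\int\rho_{\mathcal R}u^{-h})/h$, and it tends to zero. For $k\in\mathcal R$,
$$\int q_ku^{-h}\le w_k^{1-h}\int\mathcal N_k^{1-h}\gamma^h\to0 .$$
For degenerate $k$, this follows from Hölder's inequality on $\Gamma_k$ and on its complement. Since $Z$ is bounded below, $W_{\mathcal R}\to0$.

Thus $\rho$ and $\rho_{\mathcal S}$ converge in $L^1$, and almost everywhere, to a Gaussian mixture $\rho_\infty=u_\infty\gamma$ of mass one. By (C.2), $\int f\rho_{\mathcal R}\to0$.

The densities $\rho_{\mathcal S}$ have a common Gaussian majorant, and $\log u_{\mathcal S}\lesssim1+|\theta|^2$. Dominated convergence gives $\mathcal E(\rho_{\mathcal S})\to\mathcal E(\rho_\infty)$. By (C.3), $\mathcal E(\rho_\infty)>0$, so $u_\infty$ is not constant.

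From (4) and $\log(1+s)\le\sqrt s$ we get
$$\rho_{\mathcal S}|f|\lesssim\gamma+(1+|\theta|^2)\rho_{\mathcal S}+\sqrt{\rho_{\mathcal S}\rho_{\mathcal R}} .$$
Also $|\mathcal Lu_{\mathcal S}|\lesssim(1+|\theta|^2)u_{\mathcal S}$ and $\int(1+|\theta|^2)\sqrt{\rho_{\mathcal S}\rho_{\mathcal R}}\lesssim W_{\mathcal R}^{1/2}\to0$. These bounds allow us to pass to the limit in (7):
$$\mathbb E_q[fp^{\mathcal S}]\longrightarrow-\int\psi'(u_\infty)\mathcal Lu_\infty\,d\gamma=\int\psi''(u_\infty)|\nabla u_\infty|^2d\gamma>0 .$$
The integration by parts has no boundary term, because $\rho_\infty\psi'(u_\infty)$ has Gaussian decay and $\nabla\log u_\infty$ grows at most linearly. The tests $p^{\mathcal S}$ are bounded, so this is a contradiction.

### C.2 The Case $\mathcal E\to0$

Put $\varepsilon=\mathcal E^{1/2}$ and $\tau=\|\rho-\gamma\|_{L^1}\lesssim\varepsilon$. Our assumption reads $D=o(\varepsilon^{4-1/K})$.

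Let $\mathcal I$ be the set of components with $a_k\to0$. We may assume that $a_k$ is bounded away from zero on the complement $\mathcal O$. Proposition 6 gives $W_{\mathcal O}\lesssim\tau$, and hence $\|u_{\mathcal I}-1\|_{L^1(\gamma)}\lesssim\tau$.

The function $u_{\mathcal I}-1$ is a sum as in Lemma B.1, with $b_k$ and $A_k$ tending to zero. So eventually
$$|\partial^\alpha(u_{\mathcal I}-1)(\theta)|\lesssim\tau\,e^{|\theta|^2/20},\qquad|\alpha|\le2 . \tag{C.4}$$

**Step 1: $\tau\asymp\varepsilon$.** Suppose that $\int f\rho_{\mathcal O}\ge\varepsilon^2/2$ along a subsequence. Apply (5) to the weight test for $\mathcal O$, with $X\asymp\varepsilon^2$ and $Y\asymp\varepsilon$. This gives $D\gtrsim\varepsilon^3$, contrary to our assumption.

Hence eventually $\int f\rho_{\mathcal O}<\varepsilon^2/2$. By (C.3), (4) and (C.4),
$$\varepsilon^2/2\le\mathcal E(\rho_{\mathcal I})\lesssim\|u_{\mathcal I}-1\|_{L^2(\gamma)}^2\lesssim\tau^2 .$$

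**Step 2: components of $\mathcal O$ with weight of order $\varepsilon$ are regular.** We may assume that $w_k/\varepsilon$ converges for each $k\in\mathcal O$. Split $\mathcal O=\mathcal O_+\cup\mathcal O_0$ according to whether the limit is positive or zero.

Since $\sqrt u-\sqrt{u_{\mathcal I}}\ge u_{\mathcal O}/(2\sqrt u)$, (4) and (C.4) give
$$\int\rho_{\mathcal O}^2/\rho\le4\|\sqrt u-\sqrt{u_{\mathcal I}}\|_{L^2(\gamma)}^2\lesssim\varepsilon^2 .$$
So $\int\mathcal N_k^2/\rho$ is bounded for $k\in\mathcal O_+$. If such a component were degenerate, then
$$\mathcal N_k(\Gamma_k)^2\le\rho(\Gamma_k)\int\mathcal N_k^2/\rho\lesssim\gamma(\Gamma_k)+\tau\to0,$$
contradicting (C.1). It is therefore regular.

Fatou's lemma now gives $\int(\mathcal N_k^\infty)^2/\gamma<\infty$. This means that $I-(C_k^\infty)^{-1}\prec\frac12I$.

**Step 3: the limiting profile.** Set $\mathcal S=\mathcal I\cup\mathcal O_+$ and $v=(u_{\mathcal S}-1)/\varepsilon$. By (C.4) and Step 2, there is $\beta<\frac14$ such that
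$$|\partial^\alpha v|\lesssim e^{\beta|\theta|^2},\qquad|\alpha|\le2 .$$
By Lemma B.1, we may assume that $v$ and its derivatives converge locally uniformly to a function $\varphi$ and its derivatives. Dominated convergence gives $v\to\varphi$ and $\mathcal Lv\to\mathcal L\varphi$ in $L^2(\gamma)$.

Since $W_{\mathcal O_0}=o(\varepsilon)$, we also have $(u-1)/\varepsilon\to\varphi$ in $L^1(\gamma)$. Thus $\int\varphi\,d\gamma=0$, and $\varphi\ne0$ by Step 1. In particular, $\int|\nabla\varphi|^2d\gamma>0$.

**Step 4: the Ornstein–Uhlenbeck test.** Let $\Omega=\{u\ge\frac12\}$. Outside $\Omega$ we have $|u_{\mathcal I}-1|>\frac12$. So (C.4) and Markov's inequality in $L^6(\gamma)$ give $\gamma(\Omega^c)\lesssim\varepsilon^6$. By (4) and Cauchy–Schwarz,
$$\int_{\Omega^c}|f\,\mathcal Lu_{\mathcal S}|\,d\gamma\lesssim\int_{\Omega^c}(1+|\theta|^2)\,u|f|\,d\gamma\lesssim\varepsilon^3 .$$

Again by (4), the functions $\mathbf 1_\Omega f/\varepsilon$ are bounded in $L^2(\gamma)$. They converge to $\varphi$ in measure, because $\psi''(1)=1$. Hence they converge to $\varphi$ weakly in $L^2(\gamma)$. Pairing them with the strongly convergent sequence $\mathcal Lv$, we obtain
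$$\varepsilon^{-2}\,\mathbb E_q[fp^{\mathcal S}]\longrightarrow-\int\varphi\,\mathcal L\varphi\,d\gamma=\int|\nabla\varphi|^2d\gamma>0 .$$

All components in $\mathcal S$ are regular, so $\max_k\mathbb E_k(p_k^{\mathcal S})^2$ is bounded. By (7), Jensen's inequality and Proposition 6,
$$\mathbb E_q(p^{\mathcal S})^2\lesssim\sum_kw_k\min(1,a_k)\lesssim\varepsilon^{1/K}.$$
Now (5), with $X\asymp\varepsilon^2$ and $Y\asymp\varepsilon^{1/K}$, gives $D\gtrsim\varepsilon^{4-1/K}$. This contradiction completes the proof. ∎

## Appendix D. Proofs of the Upper Bounds

Put $\kappa=1-\frac1{2K}$, and consider a reduced trajectory with $\mathcal E_0\le B<\mathcal E_{\max}$. Propositions 5 and 7 give $\dot{\mathcal E}\le-c\,\mathcal E^{1+\kappa}$ for the flow, and $\mathcal E_{n+1}\le\mathcal E_n-c\,\mathcal E_n^{1+\kappa}$ for the iteration.

In both cases $\mathcal E^{-\kappa}$ grows by at least $c\kappa$ per unit time. For the iteration this uses the convexity of $s\mapsto s^{-\kappa}$. Hence
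$$\mathcal E_t\le\big(\mathcal E_s^{-\kappa}+c\kappa(t-s)\big)^{-1/\kappa}. \tag{D.1}$$
If the energy reaches zero, the trajectory is constant from then on, and the estimates below are trivial.

Let $N=\lceil\mathcal E_s^{-\kappa}\rceil$ and $t_j=s+(2^j-1)N$. By (6) and (D.1), the Hellinger displacement of $q$ during $[t_j,t_{j+1}]$ is $O((2^jN)^{-1/(4K-2)})$. Summing over $j$ gives
$$\sup_{t\ge s}H(q_s,q_t)\lesssim\mathcal E_s^{1/(4K)}. \tag{D.2}$$

### D.1 Proof of Theorem 1

Existence and uniqueness were proved in Subsection A.2. The KL bound is (D.1). By (D.2), $\sqrt{q_t}$ is Cauchy in $L^2$, so the weights converge. The last assertion follows from Proposition 6 and Jensen's inequality. ∎

### D.2 Proof of Theorem 2

Since $\mathcal E(\hat\rho_1)<\mathcal E_{\max}$, (D.1) gives $\mathcal E(\hat\rho_n)\to0$. Restart at an index where the energy is at most $1$, and apply (D.1) with $B=1$. For large $n$ we get $\mathcal E(\hat\rho_n)\le A\,n^{-1/\kappa}$, with $A=A(K,d,h)$.

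The densities $\rho_n$ and $\rho_{\rm post}$ are the normalizations of $\chi\hat\rho_n$ and $\chi\gamma$, where
$$\chi=\exp\Big(-\frac{h|\theta|^2}{2(1-h)}\Big)\le1,\qquad\int\chi\,d\gamma=(1-h)^{d/2}.$$
In any normed space, $\big\|\frac a{\|a\|}-\frac b{\|b\|}\big\|\le2\frac{\|a-b\|}{\|b\|}$. Applying this to the square roots gives
$$H(\rho_n,\rho_{\rm post})^2\le4(1-h)^{-d/2}H(\hat\rho_n,\gamma)^2\lesssim\mathcal E(\hat\rho_n).\qquad∎$$

### D.3 Proof of Theorem 4

Global existence was proved in Subsection A.2. Let $\mathcal E=\mathrm{KL}[\rho\|\pi_0]$. As long as $\mathcal E\le B$, (A.3) and Proposition 7 give
$$\dot{\mathcal E}\le-c\,\mathcal E^{1+\kappa}+A\delta^2 .$$
For small $\delta_0$ the right side is negative at $\mathcal E=B$, so $\mathcal E\le B$ for all time.

At and above the level $(2A\delta^2/c)^{1/(1+\kappa)}$ we have $\dot{\mathcal E}\le-\frac c2\mathcal E^{1+\kappa}$. In particular, that level cannot be crossed from below. Therefore
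$$\mathcal E_t\lesssim(1+t)^{-1/\kappa}+\delta^{4K/(4K-1)} .$$

Finally, put $\Psi=\Phi_R-\Phi_0$, so that $|\Psi|\lesssim\delta(1+|\theta|)$. By (A.1),
$$\mathrm{KL}[\rho\|\rho_{\rm post}]=\mathcal E+\mathbb E_\rho\Psi+\log\mathbb E_\gamma e^{-\Psi}\le2\mathcal E+\mathbb E_\gamma\big[e^\Psi+e^{-\Psi}-2\big]\le2\mathcal E+A\delta^2 .$$
Since $\delta^2\le\delta^{4K/(4K-1)}$, the theorem follows. ∎

## Appendix E. Proof of Theorem 3

We first treat reduced trajectories with $d=1$ and $B=1$. The idea is to start near a mixture that matches $2K-1$ moments of $\gamma$, and to show that the dynamics preserves this cancellation.

### E.1 Coordinates

Let $\mathrm{He}_j$ be the monic Hermite polynomials. Let $\xi_1^*<\dots<\xi_K^*$ and $w_k^*>0$ be the Gauss–Hermite nodes and weights. They integrate polynomials of degree at most $2K-1$ exactly against $\gamma$. Since $K\ge2$, we have $\xi_K^*>0$.

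Parametrize the states with $m_K>0$ by $(\sigma,w,\mathsf y)$, where
$$m_k=\sigma\xi_k,\qquad C_k=1+\sigma^2\zeta_k,\qquad\xi_K=\xi_K^*,\qquad\mathsf y=(\xi_1,\dots,\xi_{K-1},\zeta_1,\dots,\zeta_K).$$
Let $\mathsf y^*$ be the point with $\xi_k=\xi_k^*$ and $\zeta_k=-1$ for all $k$.

Define $g_j(m,s)=\partial_z^je^{mz+sz^2/2}|_{z=0}$. The generating function gives
$$g_j(\sigma\xi,\sigma^2\zeta)=\sigma^jg_j(\xi,\zeta),\qquad g_j(\xi,-1)=\mathrm{He}_j(\xi),\qquad\partial_sg_j=\tfrac12\partial_m^2g_j ,$$
as well as $\mathbb E_k\mathrm{He}_j=g_j(m_k,C_k-1)$. Put
$$M_j(w,\mathsf y)=\sum_kw_kg_j(\xi_k,\zeta_k),\qquad1\le j\le2K-1 .$$
Then $\int\mathrm{He}_j\,\rho=\sigma^jM_j$ and $M(w^*,\mathsf y^*)=0$.

We claim that $\partial_{\mathsf y}M(w^*,\mathsf y^*)$ is invertible. Consider first the Jacobian in all $2K$ variables $(\xi,\zeta)$. A left null vector $\lambda$ gives a polynomial $P=\sum_j\lambda_j\mathrm{He}_j$ whose derivative has degree at most $2K-2$ and has $K$ double roots. So $\lambda=0$, and the kernel of this Jacobian is one-dimensional. By homogeneity, the kernel is spanned by $(\xi^*,-2,\dots,-2)$. The $\xi_K$ entry of this vector is nonzero, so deleting that column leaves an invertible matrix.

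We can therefore choose a closed ball $\mathcal Y$ about $\mathsf y^*$, a neighborhood $\mathcal W$ of $w^*$, and $c_0>0$ with the following properties. Here $\mathcal Y'$ is the concentric ball of half the radius.

- $(\partial_{\mathsf y}M)^{-1}$ is bounded on $\mathcal W\times\mathcal Y$, and the weights are bounded below on $\mathcal W$.
- $|M|\ge c_0$ on $\mathcal W\times(\mathcal Y\setminus\mathcal Y')$.

### E.2 Fast Decay of the Low Moments

Let $(w,\mathsf y)\in\mathcal W\times\mathcal Y$, and let $\sigma>0$ be sufficiently small. Taylor's formula in $\sigma$ gives
$$u-1=\ell+\sigma^{2K}R,\qquad\ell=\sum_{j=1}^{2K-1}\frac{\sigma^jM_j}{j!}\mathrm{He}_j .$$
The functions $R$ and $\partial_{\mathsf y}R$ are bounded in $L^6(\gamma)$. This is because each derivative of $\mathcal N_k/\gamma$ in $(\sigma,\xi_k,\zeta_k)$ is bounded by a polynomial times $e^{O(\sigma)\theta^2}$. Since $\int\mathrm{He}_j\,\rho=\sigma^jM_j$, the remainder $R$ is orthogonal to $\ell$ in $L^2(\gamma)$.

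Write $\|\ell\|$ for the $L^2(\gamma)$ norm. By (4) and the equivalence of norms on polynomials of bounded degree,
$$\sqrt{\mathcal E}\le A_0(\|\ell\|+\sigma^{2K}),\qquad\|\ell\|\lesssim\sqrt{\mathcal E}+\sigma^{2K},\qquad|M|\lesssim\sigma^{1-2K}\|\ell\| . \tag{E.1}$$
Set $L=4A_0^2$ and $r=\mathcal E/\sigma^{4K}$. If $r\le4L$, then $|M|\lesssim\sigma$. So for small $\sigma$,
$$r\le4L\quad\Longrightarrow\quad\mathsf y\in\mathcal Y' . \tag{E.2}$$

We next prove that
$$L\le r\le4L\quad\Longrightarrow\quad D\gtrsim\sigma^{8K-4}. \tag{E.3}$$
In this range (E.1) gives $\|\ell\|\asymp\sigma^{2K}$.

Let $\partial$ denote differentiation in $\mathsf y$ along the vector $(\partial_{\mathsf y}M)^{-1}M$, which has length $O(\sigma)$. Then $\partial M=M$, so
$$\partial u=\ell+O(\sigma^{2K+1})\quad\text{in }L^6(\gamma).$$
The test $p_k=\partial\log\mathcal N_k$ satisfies $\mathbb E_kp_k^2\lesssim\sigma^4$ and $\mathbb E_q[fp]=\int f\,\partial u\,d\gamma$.

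We now replace $f$ by $u-1$. On $\{u\ge\frac12\}$ we have $|f-(u-1)|\lesssim(u-1)^2$. The complement has $\gamma$-measure $O(\sigma^{12K})$, by Markov's inequality in $L^6(\gamma)$. On that complement, (4) and the bound $|\partial u|\lesssim(1+\theta^2)u$ give $(|f|+|u-1|)|\partial u|\lesssim1+\theta^2$. Therefore
$$\mathbb E_q[fp]=\int(u-1)\,\partial u\,d\gamma+O(\sigma^{6K})=\|\ell\|^2+O(\sigma^{4K+1})\gtrsim\sigma^{4K}.$$
Now (5), with $X\asymp\sigma^{4K}$ and $Y\asymp\sigma^4$, gives (E.3).

### E.3 A Trapping Region

Take an initial state with $\sigma_0>0$ sufficiently small, $|w_0-w^*|<\sigma_0$, $\mathsf y_0$ in the interior of $\mathcal Y'$, and $r_0<2L$. These conditions define an open set. It contains $(\sigma_0,w^*,\mathsf y^*)$, where $\ell=0$ and $r\le L/4$.

Near the state $(w_k^*\gamma)_k$, the distance $H$ is comparable to the Euclidean distance between the parameters $(w,m,C)$. Indeed, the map from parameters to $\sqrt q\in L^2$ is a smooth embedding.

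By (D.2), the whole trajectory stays within $O(\sigma_0)$ of that state. So for all $t$ we have $w_t\in\mathcal W$, and $\sigma_t=m_{t,K}/\xi_K^*$ is small in absolute value.

Call an integer $n$ *good* if $\sigma_n>0$, $\mathsf y_n\in\mathcal Y'$ and $r_n\le3L$. If $n$ is good, (6) shows that the parameters move by $O(\sigma_n^{2K})=O(\sigma_n^4)$ during $[n,n+1]$. For $t$ in this interval,
$$\sigma_t=\sigma_n(1+O(\sigma_n^3)),\qquad|\mathsf y_t-\mathsf y_n|\lesssim\sigma_n^2,\qquad r_t\le4L . \tag{E.4}$$
So $\mathsf y_t\in\mathcal Y$, and then $\mathsf y_t\in\mathcal Y'$ by (E.2).

We claim that every $n$ is good. Otherwise, the first integer $n_1$ that is not good has $r_{n_1}>3L$. Let $n_0<n_1$ be the last integer with $r_{n_0}\le2L$, and put $\bar\sigma=\sigma_{n_0}$. Since $\mathcal E$ is non-increasing,
$$\sigma_{n_1}^{4K}\le\tfrac23\bar\sigma^{4K}.$$
Let $n_2$ be the first integer in $(n_0,n_1]$ with $\sigma_{n_2}^{4K}\le\frac23\bar\sigma^{4K}$.

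For $t\in[n,n+1]\subset[n_0,n_2]$, (E.4) gives $\sigma_t\ge\bar\sigma/2$ and $r_t\le4L$. Since $r_{n+1}>2L$, it also gives $r_t\ge\mathcal E_{n+1}/\sigma_t^{4K}\ge L$. By (E.3) and (6),
$$(n_2-n_0)\,\bar\sigma^{8K-4}\lesssim\bar\sigma^{4K},\qquad H(q_{n_0},q_{n_2})^2\lesssim(n_2-n_0)\,\bar\sigma^{4K}\lesssim\bar\sigma^4 .$$
But $H(q_{n_0},q_{n_2})\gtrsim|\sigma_{n_2}-\bar\sigma|\gtrsim\bar\sigma$. This is a contradiction for small $\sigma_0$, and the claim follows.

Combining the claim with Proposition 6, we have at all times
$$\sigma_t^{4K}\lesssim\|\rho_t-\gamma\|_{L^1}^2\lesssim\mathcal E_t\lesssim\sigma_t^{4K}. \tag{E.5}$$

### E.4 The Lower Bound

By (E.5) and (D.1), $\sigma_t\to0$. Let $t_j$ be the first integer time with $\sigma_{t_j}\le s_j:=2^{-j}\sigma_0$. By (E.4), $\sigma_{t_j}\ge\frac34s_j$. Hence (6) and (E.5) give
$$s_j^2\lesssim H(q_{t_j},q_{t_{j+1}})^2\lesssim(t_{j+1}-t_j)\,s_j^{4K}.$$
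Thus $t_{j+1}\gtrsim s_j^{-(4K-2)}$. For $t\in[t_{j+1},t_{j+2}]$ it follows that
$$\sigma_t\gtrsim s_j\gtrsim t^{-1/(4K-2)},$$
while $\sigma_t\gtrsim\sigma_0$ on $[0,t_1]$. Together with (E.5), this proves the theorem for the flow when $d=1$.

For the iteration, let $\hat q_0$ be one of the reduced initial states above, and start (1) from $q_0\propto\hat q_0\,\rho_{\rm post}^h$. These states form an open set, and $(\hat q_n)_{n\ge0}$ follows (3).

The $K$-th component of $q_n$ has weight bounded below, and its mean is
$$\frac{\hat m_{n,K}}{1+h\hat C_{n,K}/(1-h)}\asymp\sigma_n .$$
Rescale $\rho_{\rm post}$ to $\gamma$ and apply Proposition 6. This gives $\|\rho_n-\rho_{\rm post}\|_{L^1}\gtrsim\sigma_n^{2K}$, as required.

Finally, for $d>1$, multiply every reduced component by the standard Gaussian density in the other $d-1$ coordinates. Then $u$ depends only on the first coordinate, and both (A.2) with $b=0$ and (3) preserve this product form. The one-dimensional lower bound therefore carries over. ∎

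## References

1. Y. Chen, D. Z. Huang, J. Huang, S. Reich and A. M. Stuart. Efficient, multimodal, and derivative-free Bayesian inference with Fisher–Rao gradient flows. *Inverse Problems* 40, 2024. arXiv:2406.17263.
2. Y. Chen, D. Z. Huang, J. Huang, S. Reich and A. M. Stuart. Sampling via gradient flows in the space of probability measures. arXiv:2310.03597.
3. Z. Lai and Y. Chen. Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109.
4. W. Lin, M. E. Khan and M. Schmidt. Fast and simple natural-gradient variational inference with mixture of exponential-family approximations. *ICML*, 2019.
5. M. Lambert, S. Chewi, F. Bach, S. Bonnabel and P. Rigollet. Variational inference via Wasserstein gradient flows. arXiv:2205.15902.
6. T. Huix, A. Korba, A. Durmus and E. Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. arXiv:2406.04012.
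7. B. Che, Y. Chen, Z. Huan, D. Z. Huang and W. Wang. Stable derivative free Gaussian mixture variational inference for Bayesian inverse problems. arXiv:2501.04259.
8. B. Che, Y. Chen, D. Z. Huang, X. Mao and W. Wang. Adaptive exponential integration for stable Gaussian mixture black-box variational inference. arXiv:2601.14855.
9. K. Daudel, R. Douc and F. Roueff. Monotonic alpha-divergence minimisation for variational inference. arXiv:2103.05684.
10. R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright, M. I. Jordan and B. Yu. Sharp analysis of expectation-maximization for weakly identifiable models. arXiv:1902.00194.
11. W. Xu, M. Fazel and S. S. Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *NeurIPS*, 2024.
12. A. Tyurin. Global convergence of gradient descent for score matching in Gaussian mixtures via reverse Fisher divergence. arXiv:2606.19876.
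13. S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.
14. N. Ho and X. Nguyen. Identifiability and optimal rates of convergence for parameters of multiple types in finite mixtures. arXiv:1501.02497.
15. Y. Zhang and Q. Zhang. Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.
16. A. T. Kalai, A. Moitra and G. Valiant. Efficiently learning mixtures of two Gaussians. *STOC*, 2010.
17. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.
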